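# The Price of Miscounted Evidence in Robust Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust aggregation asks how well forecasts can be combined when the information structure behind them is unknown. For conditionally independent signals, quantitative answers mostly concern two experts and two outcomes. We determine the optimal regret up to universal constant factors for any number of experts and any number $K$ of outcomes, under both square and logarithmic loss. Each expert may neglect the base rate to her own degree, underreact or overreact to signals, and share signals with other experts.

The answer depends on the panel through one number, its *imbalance* $\delta\in[0,1]$, which is the value of a linear program. With $\tau=\delta\ln K$, the optimal regret is $\Theta(\min\{1,\tau^2\})$ under square loss and $\Theta(\min\{\tau,\tau^2\})$ under log loss. One weighted logarithmic pool attains both. As $K$ grows, we find the exact leading term of the log regret uniformly over all panels. For a fixed panel with $0<\delta<1$, we find it up to an additive constant. For experts with private signals and base rate consideration degrees $\lambda_i$, the imbalance is $1-\min\{\Lambda,1/\Lambda\}$, where $\Lambda=\sum_i\lambda_i$. Finally, we give an explicit aggregator that does not know these degrees, yet is optimal under log loss for all of them at once, up to an additive term depending only on the number of experts.

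## 1 Introduction

A patient with an unexplained fever consults five specialists. Each gives him probabilities over a long list of diagnoses. One pays little attention to how rare a disease is, another hardly moves from the textbook prevalences, and three have read the same scan. If the patient multiplies their probabilities, he counts some evidence several times. If he takes a geometric mean, he counts other evidence only in part. How much accuracy must he lose, and which rule loses least?

Arieli, Babichenko and Smorodinsky (2018) posed this question for Bayesian experts and a binary state. Kong, Wang and Wang (2024) discovered that biased experts can be easier to aggregate. For two experts who weight the base rate to a common degree $\lambda$, they proved a V-shaped lower bound on regret and nearly matched it numerically. They asked for a theory covering many experts, heterogeneous degrees, and neglect of signals. We develop such a theory, allowing also shared signals and many outcomes.

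**The Log-Linear Model.** A Bayesian multiplies the prior by the likelihoods of her signals. Following Grether (1980), a biased expert first raises each factor to a power. We collect these powers in an *attention matrix* $A$, with a row for each expert and a column for each factor. A zero entry means that the expert ignores the factor or never sees it.

**The Robust Criterion.** The aggregator sees the forecasts but knows neither the prior nor the signal distributions. Its regret is its worst-case excess loss over an omniscient Bayesian. We first let it know $A$, and later remove that knowledge.

### 1.1 Summary of Results

**One Number Determines the Regret.** A weighted product of the forecasts counts each factor some number of times. The imbalance $\delta$ is the smallest $d$ for which some weighted product counts every factor between $1-d$ times and once. Put $\tau=\delta\ln K$. Theorem 1 shows that the optimal regret, over all aggregators, is

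$$
\Theta(\min\{1,\tau^2\})\ \text{ under square loss},\qquad \Theta(\min\{\tau,\tau^2\})\ \text{ under log loss}.
$$

The constants are independent of the matrix, its size, and $K$. For a binary state, the optimal square regret lies between $\delta^2/30$ and $\delta^2/2$.

**Sharp Regret for Many Outcomes.** Theorem 2 identifies the optimal log regret as $(1+o(1))\varphi(\tau)$ for an explicit function $\varphi$, uniformly over all panels. Logarithmic pooling attains it. For a fixed panel with $0<\delta<1$, the optimal log regret is

$$
\delta\ln K-\rho\ln\ln K+O(1).
$$

Here $\rho$ is the largest weight that an optimal solution of the same linear program puts on the base rate.

**When Bias Helps.** Suppose expert $i$ has one private signal, and puts weight $\lambda_i$ on the prior and $\beta_i>0$ on that signal. Then

$$
\delta=1-\min\{\Lambda,1/\Lambda\},\qquad \Lambda=\sum_i\lambda_i/\beta_i .
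$$

For $n\ge2$ Bayesians, the optimal log regret is $(1-1/n)\ln K-\ln\ln K+O(1)$. A panel with $\beta_i=1$ and a common degree $\lambda\in[0,1]$ does strictly better for all large $K$ exactly when $1/n^2<\lambda<1$. Under square loss, as $K\to\infty$, even two Bayesians allow no better worst-case guarantee than ignoring them.

**Unknown Biases.** Kong, Wang and Wang measure the cost of not knowing the degree of base rate neglect by an *overall regret*. Theorem 3 gives an explicit aggregator whose overall log regret is bounded independently of $K$, even for heterogeneous degrees. Under square loss, the product of the forecasts is within a universal factor of optimal for every profile of degrees. If the whole matrix is fixed but unknown, the extra log regret is $O(n\ln\ln K)$.

### 1.2 Related Work

**Robust Aggregation.** For two conditionally independent Bayesians and a binary state, Arieli, Babichenko and Smorodinsky (2018) prove the lower bound $(5\sqrt5-11)/8\approx0.0225$. They also show that the optimal regret tends to $1/4$ as the number of experts grows. Guo et al. (2025) compute a two-expert aggregator with numerical regret $0.0226$. Chen, Peng and Tang (2026) reach $0.022599$ numerically with a logarithmic pool. We do not sharpen this particular constant.

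Babichenko and Garber (2021) study Bayesians who see overlapping sets of signals, in a repeated setting with a binary state. They use a zero-one evidence matrix, and show that a kernel vector with nonzero sum prevents optimal aggregation. The dual of our linear program measures the size of this obstruction. Levy and Razin (2022) and Neyman and Roughgarden (2022) study other restrictions on the information structure.

**Biased Experts.** The log-linear model is standard in experimental economics; see Grether (1980) and the survey by Benjamin (2019). Kong, Wang and Wang (2024) is the closest work to ours. Huang, Xia and Kong (2026) study robust decision aggregation with quantal-response experts.

**Techniques.** Logarithmic pooling is classical (Genest and Zidek, 1986). Our lower bounds generalize the two-outcome constructions of Arieli, Babichenko and Smorodinsky and of Kong, Wang and Wang. Replacing fractional weights by a random subset is familiar from entropy inequalities (Madiman and Tetali, 2010). The function $\varphi$ is the logarithm of Specht's (1960) ratio, and also appears in differential privacy (Dong, Durfee and Rogers, 2020). Section 6 uses the idea of a universal code for the integers (Elias, 1975).

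## 2 Problem Statement

The state $\omega$ lies in $\Omega=\{1,\dots,K\}$, where $K\ge2$. Write $L=\ln K$. An *information structure* $\theta$ consists of a prior $\mu$ and the conditional distributions of finite-valued signals $S_1,\dots,S_J$, where $J\ge1$. The signals are independent given $\omega$. Realized signals $s_1,\dots,s_J$ determine the *factors*

$$
\ell_0(v)=\mu(v),\qquad \ell_j(v)=\Pr[S_j=s_j\mid\omega=v]\qquad(v\in\Omega).
$$

The omniscient aggregator outputs the posterior $p(v)\propto\prod_{j=0}^J\ell_j(v)$.

A panel of $n$ experts is described by a nonnegative matrix $A=(a_{ij})$, with $1\le i\le n$ and $0\le j\le J$. With the convention $0^0=1$, expert $i$ reports the probability vector

$$
x_i(v)\propto\prod_{j=0}^J\ell_j(v)^{a_{ij}} .
$$

The model of Kong, Wang and Wang has $K=2$ and rows $(\lambda,1,0)$ and $(\lambda,0,1)$. An aggregator who knows the prior is modeled by adding the row $(1,0,\dots,0)$.

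### 2.1 Aggregator Evaluation

An aggregator $f$ maps the reports $\mathbf x=(x_1,\dots,x_n)$ to a probability vector. Its regrets under log loss and square loss are

$$
R_A^{\log}(f)=\sup_\theta\mathbb E\,\mathrm{KL}(p\,\|\,f(\mathbf x)),\qquad
R_A^{\rm sq}(f)=\sup_\theta\tfrac12\,\mathbb E\,\|p-f(\mathbf x)\|_2^2 .
$$

The factor $\frac12$ gives the usual normalization at $K=2$. Let $\mathrm{Opt}_A^{\log}$ and $\mathrm{Opt}_A^{\rm sq}$ be the infima over $f$. A vector $z$ with zero sum has $\|z\|_2^2\le\frac12\|z\|_1^2$, so Pinsker's inequality gives

$$
R_A^{\rm sq}(f)\le\min\{1,\tfrac12R_A^{\log}(f)\}.\tag{1}
$$

We write $g(G)=\sum_{v\in G}g(v)$ and $t^{\pm}=\max\{\pm t,0\}$. The following claim is used repeatedly. It follows from Jensen's inequality, the bound $U^-\le e^{-U}$, and Markov's inequality.

**Claim 1.** *If $\mathbb Ee^{-U}\le1$, then $\mathbb EU\ge0$, $\mathbb EU^-\le1$, $\mathbb E|U|\le\mathbb EU+2$, and $\Pr[U\ge r]\le(\mathbb EU+1)/r$ for $r>0$.*

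## 3 Warm Up: Logarithmic Pools and the Imbalance

The *common support* is the set of outcomes to which every report gives positive probability. It contains $\omega$. For $\alpha\in\mathbb R^n$, the *logarithmic pool* $f_\alpha$ is proportional to $\prod_ix_i(v)^{\alpha_i}$ on the common support and is zero elsewhere.

Let $w=\alpha A$. If all $w_j$ are positive, no column of $A$ vanishes. The common support is then the support of $p$, and on it

$$
f_\alpha(v)\propto\prod_j\ell_j(v)^{w_j}.\tag{2}
$$

So the pool counts factor $j$ with weight $w_j$, while the omniscient aggregator counts it once.

**Definition.** A pair $(d,w)$ is *feasible* if $w$ is in the row space of $A$ and $1-d\le w_j\le1$ for all $j$. The *imbalance* $\delta$ is the least feasible $d$. The *base rate weight* $\rho$ is the largest $w_0$ for which $(\delta,w)$ is feasible. We put $\tau=\delta L$.

The pair $(1,0)$ is feasible, so $\delta\in[0,1]$. If $\delta<1$, the *balanced pool* $f_A$ is any $f_\alpha$ with $(\delta,\alpha A)$ feasible. If $\delta=1$, we let $f_A$ be the uniform forecast.

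**Observation 1 (Private Signals).** *Let $J=n$, $a_{i0}=\lambda_i$ and $a_{ii}=\beta_i>0$, with all other entries zero. Put $\Lambda=\sum_i\lambda_i/\beta_i$. Then*

$$
\delta=1-\min\{\Lambda,1/\Lambda\},\qquad\rho=\min\{\Lambda,1\},
$$

*and every feasible pair has $w_0\le\rho$.*

*Proof.* The row space is defined by $w_0=\sum_i(\lambda_i/\beta_i)w_i$. A feasible pair therefore satisfies $1-d\le w_0\le\Lambda$ and $\Lambda(1-d)\le w_0\le1$. The resulting bounds on $d$ and $w_0$ are attained by $w_1=\dots=w_n=1/\max\{1,\Lambda\}$. ∎

Shared evidence changes the best degree of neglect. Suppose all experts put weight $\lambda$ on the prior. Fix $1\le r\le r'\le n$, and give each set of between $r$ and $r'$ experts a signal that exactly its members see, with weight one. By symmetry and convexity, equal pooling weights are optimal. Hence

$$
\delta=1-\frac{\min\{r,n\lambda\}}{\max\{r',n\lambda\}} .
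$$

This is smallest when $r/n\le\lambda\le r'/n$, that is, when $\lambda$ matches the fraction of the panel that sees a signal.

## 4 The Optimal Regret

No aggregator improves on the balanced pool by more than a constant factor.

**Theorem 1 (The Imbalance Determines the Regret).** *There are universal constants $c,C>0$ such that, for every $A$ and $K$,*

$$
c\min\{1,\tau^2\}\le\mathrm{Opt}_A^{\rm sq}\le R_A^{\rm sq}(f_A)\le C\min\{1,\tau^2\},
$$

$$
c\min\{\tau,\tau^2\}\le\mathrm{Opt}_A^{\log}\le R_A^{\log}(f_A)\le\min\{\tau,13\tau^2\}.
$$

*For $K=2$, we have $\delta^2/30\le\mathrm{Opt}_A^{\rm sq}\le R_A^{\rm sq}(f_A)\le\delta^2/2$.*

To state the sharp version, define for $t>0$

$$
\varphi_t(u)=\ln(1-u+ue^t)-ut,\qquad
\varphi(t)=\max_{0\le u\le1}\varphi_t(u)=\ln\frac{e^t-1}{t}-1+\frac{t}{e^t-1}.
$$

The maximizer is $u=1/t-1/(e^t-1)$. Hoeffding's lemma gives $\varphi(t)\le t^2/8$. Also, $\varphi(t)\sim t^2/8$ as $t\to0$, and $\varphi(t)\sim t$ as $t\to\infty$. Since $\varphi$ is positive and continuous, it follows that

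$$
\varphi(t)=\Theta(\min\{t,t^2\}),\qquad \sup_{t>0}\Big|\frac{\varphi(rt)}{\varphi(t)}-1\Big|\to0\ \text{ as }r\to1.\tag{3}
$$

**Theorem 2 (Sharp Regret for Many Outcomes).**

*(a) As $K\to\infty$, both $\mathrm{Opt}_A^{\log}$ and $R_A^{\log}(f_A)$ equal $(1+o(1))\varphi(\tau)$, uniformly over matrices of all sizes with $\delta>0$.*

*(b) For fixed $A$ with $0<\delta<1$, as $K\to\infty$,*

$$
\mathrm{Opt}_A^{\log}=\delta\ln K-\rho\ln\ln K+O_A(1).
$$

*(c) Along any sequence of pairs $(A,K)$ with $\tau\to\infty$, $\mathrm{Opt}_A^{\rm sq}$ tends to $1/2$, the limiting regret of the uniform forecast.*

This section proves the upper bounds, and Section 5 proves the lower bounds. The main step reduces any number of signals to one random variable with two moment constraints.

**Lemma 1 (Reduction to One Variable).** *Let $(d,\alpha A)$ be feasible, with $0<d<1$. For every information structure there is a random variable $X$ with*

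$$
\mathbb Ee^{-X}\le1,\qquad\mathbb Ee^{X}\le K,\tag{4}
$$

*such that $\mathbb E\,\mathrm{KL}(p\|f_\alpha)\le\ln\mathbb Ee^{-d(X-\mathbb EX)}$.*

*Proof.* For $B\subseteq\{0,\dots,J\}$, let $q_B$ be the probability vector proportional to $\prod_{j\in B}\ell_j$. We claim that

$$
\mathbb E[1/q_B(\omega)]\le K.\tag{5}
$$

Let $s_B$ denote the signals indexed by $B$. If $0\in B$, then $q_B$ is the true posterior given $s_B$. The conditional expectation of $1/q_B(\omega)$ is then the size of its support. If $0\notin B$, condition instead on $\omega=v$:

$$
\mathbb E[1/q_B(\omega)\mid\omega=v]=\sum_{s_B:\,\Pr[s_B\mid v]>0}\ \sum_{v'}\Pr[s_B\mid v']\le K .
$$

This proves (5).

Put $w=\alpha A$. Draw $B$ at random, including each $j$ independently with probability $(w_j-1+d)/d$. Define $q(v)=\exp(\mathbb E_B\ln q_B(v))$ on the support of $p$, and $q(v)=0$ elsewhere. The AM–GM inequality gives $q(\Omega)\le1$ and, with (5), $\mathbb E[1/q(\omega)]\le K$. Hence $X=\ln(p(\omega)/q(\omega))$ satisfies (4).

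By (2), $f_\alpha$ is proportional to $g=p^{1-d}q^d$. Also $g(\Omega)=\mathbb E[e^{-dX}\mid s_1,\dots,s_J]$. Therefore

$$
\mathbb E\,\mathrm{KL}(p\|f_\alpha)=d\,\mathbb EX+\mathbb E\ln g(\Omega)\le d\,\mathbb EX+\ln\mathbb Ee^{-dX}.\qquad∎
$$

**Lemma 2 (Moment Bounds).** *Let $X$ satisfy (4) and let $0<d\le1$. Put $t=dL$ and $\Psi=\ln\mathbb Ee^{-d(X-\mathbb EX)}$. Then:*

*(i) $\Psi\le\min\{t,\ 13t^2,\ (K-1)d^2\}$;*

*(ii) $\Psi\le(1-\eta)\,\varphi\big(t/(1-\eta)\big)+3d^2/\eta$ whenever $d\le\eta<1$;*

*(iii) $\Psi\le t-(1-d)\ln t+\ln3$ whenever $t\ge1$.*

Part (iii) gives the second-order coefficient $1-\delta$, which can be smaller than $\rho$. To obtain $\rho$, we move half of the pool's probability onto its leading outcomes.

**Lemma 3 (Trimmed Pool).** *If $0<\delta<1$, then $\mathrm{Opt}_A^{\log}\le\delta L-\rho\ln L+C_\delta$, where $C_\delta$ depends only on $\delta$.*

Lemmas 2 and 3 are proved in Appendix A.

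*Proof of the upper bounds in Theorems 1 and 2.* If $\delta=0$, then $f_A=p$. The uniform forecast has log regret at most $L$ and square regret at most $(1-1/K)/2$. This settles Theorem 1 for $\delta=1$, as well as Theorem 2(c). For $0<\delta<1$, Theorem 1 follows from Lemma 1, Lemma 2(i) and (1). Theorem 2(b) follows from Lemma 3.

For Theorem 2(a), it suffices to consider sequences with $K\to\infty$ on which $\tau$ either tends to infinity or stays bounded. In the first case, $R_A^{\log}(f_A)\le\tau\sim\varphi(\tau)$. In the second case $\delta\to0$, so Lemma 2(ii) eventually applies with any fixed $\eta$. Its last term is $3\tau^2/(\eta L^2)=o(\varphi(\tau))$. Now let $\eta\to0$ and use (3). ∎

## 5 Lower Bound Analysis

We construct structures with two kinds of outcomes, *targets* and *decoys*. The evidence as a whole favors targets, but the differences cancel in every expert's report. A vector in the kernel of $A$ specifies the cancellation, and duality supplies the best such vector.

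**Lemma 4 (Duality).** *For $T>0$ and $b\ge0$,*

$$
\max\Big\{\sum_{j\ge0}\zeta_j:\ A\zeta=0,\ (\zeta_0-b)^++\sum_{j\ge1}\zeta_j^+\le T\Big\}
=\min_{(d,w)\text{ feasible}}\{dT+(1-w_0)b\}.
$$

*Proof.* Write the left side as a linear program with extra variables $t_j\ge0$. Its constraints are $A\zeta=0$, $\zeta_j-t_j\le b\mathbf 1[j=0]$ and $\sum_jt_j\le T$. Give them multipliers $\alpha$, $u_j\ge0$ and $d\ge0$. The dual minimizes $dT+u_0b$ subject to $u_j=1-(\alpha A)_j$ and $u_j\le d$. This is the right side. Both programs are feasible, so strong duality applies. ∎

Taking $T=1$ and $b=0$, we fix a vector $z$ with

$$
Az=0,\qquad\sum_jz_j=\delta,\qquad\sum_jz_j^+\le1,\qquad\sum_jz_j^-\le1-\delta .
$$

### 5.1 Shortlist Structures

Let $A\zeta=0$, and let $N_1,N_0$ be positive integers with $N_1+N_0\le K$. Put

$$
\sigma=\sum_{j\ge0}\zeta_j,\qquad P=\sum_{j\ge1}\zeta_j^+,\qquad M=\sum_{j\ge1}\zeta_j^-,\qquad\text{so that}\quad\sigma+M=P+\zeta_0 .
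$$

Nature chooses disjoint sets of $N_1$ targets and $N_0$ decoys uniformly at random. Each choice defines the following information structure.

- The prior is proportional to $e^{\zeta_0}$ on targets, $1$ on decoys, and $0$ elsewhere.
- Signal $S_j$ is a *shortlist* of outcomes, and always contains $\omega$. It contains each other target with probability $e^{-\zeta_j^+}$, each other decoy with probability $e^{-\zeta_j^-}$, and nothing else. All inclusions are independent.

Call the members of $I=\bigcap_{j\ge1}S_j$ *survivors*. Let $k_1$ and $k_0$ count the surviving targets and decoys. A target other than $\omega$ survives with probability $e^{-P}$. A decoy other than $\omega$ survives with probability $e^{-M}$. The prior odds that $\omega$ is a decoy are $N_0/(N_1e^{\zeta_0})$.

**Lemma 5 (Survivors Are Indistinguishable).** *The posterior $p$ is supported on $I$, with weights proportional to $e^\sigma$ on targets and $1$ on decoys. If $u_I$ is the uniform distribution on $I$, then*

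$$
\mathrm{Opt}_A^{\log}\ge\mathbb E\,\mathrm{KL}(p\|u_I),\qquad
\mathrm{Opt}_A^{\rm sq}\ge\tfrac12\mathbb E\|p-u_I\|_2^2,\qquad
\mathbb E\frac1{|I|}\le\frac{e^M}{N_0}.
$$

*Proof.* The likelihood $\ell_j(v)$ vanishes off $S_j$. On $S_j$ it is inversely proportional to the inclusion probability of $v$. Put $S_0=\operatorname{supp}\mu$. Then, for every $j\ge0$, the factor $\ell_j$ is supported on $S_j$, where it is proportional to $e^{\zeta_j}$ on targets and $1$ on decoys. This gives the formula for $p$.

Since $A\zeta=0$, report $x_i$ is uniform on $\bigcap_{j:a_{ij}>0}S_j$. So $f(\mathbf x)$ is a function of the sets $S_0,\dots,S_J$. After averaging over nature's choice, the experiment is invariant under permutations of $\Omega$. Permuting the elements of $I$ preserves all these sets. Hence $\mathbb E[p\mid S_0,\dots,S_J]=u_I$, and

$$
\mathbb E\,\mathrm{KL}(p\|f)=\mathbb E\,\mathrm{KL}(p\|u_I)+\mathbb E\,\mathrm{KL}(u_I\|f).
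$$

The same identity holds for squared distance. The worst case is at least the average, so the first two bounds follow.

Finally, $|I|$ stochastically dominates $1+\mathrm{Bin}(N_0-1,r)$ with $r=e^{-M}$. The reciprocal of this variable has mean $(1-(1-r)^{N_0})/(N_0r)$. ∎

For private signals with common weights, every kernel vector has $\zeta_1=\dots=\zeta_n$. In that case our lower bounds hold even for conditionally i.i.d. signals.

### 5.2 The Leading Term

*Proof of the lower bound in Theorem 2(a).* Let $K$ be large. Take $T=\ln(K/(4L))$ and $\zeta=Tz$. Then $\sigma=\delta T=(1-o(1))\tau$.

Let $u^*$ maximize $\varphi_\sigma$. Its odds are

$$
r=\frac{u^*}{1-u^*}=\frac{e^\sigma-1-\sigma}{\sigma e^\sigma-e^\sigma+1}
=\frac{\int_0^\sigma ye^{\sigma-y}\,dy}{\int_0^\sigma ye^{y}\,dy}\in[e^{-\sigma},1].
$$

Set $N_1=\lceil Le^P\rceil$ and $N_0=\lceil Lre^{\sigma+M}\rceil$. Both $P$ and $\sigma+M=P+\zeta_0$ are at most $T$. So both integers are at most $\lceil K/4\rceil\le K/2$.

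Given nature's choice and $\omega$, the counts $k_1$ and $k_0$ are sums of independent indicators. Their means are within $1$ of $L$ and of $Lre^\sigma\ge L$, respectively. Let $u$ be the posterior probability of the decoys. Its odds are $k_0/(k_1e^\sigma)$. By Chebyshev's inequality, the ratio of these odds to $r$ tends to $1$ in probability, uniformly in $A$.

A direct calculation gives $\mathrm{KL}(p\|u_I)=\varphi_\sigma(u)$. The function $\varphi_\sigma$ is concave and vanishes at $0$ and $1$, so

$$
\varphi_\sigma(u)\ge\varphi(\sigma)\min\Big\{\frac u{u^*},\frac{1-u}{1-u^*}\Big\}.
$$

The minimum is nonnegative and tends to $1$ in probability, uniformly in $A$. Lemma 5 and (3) give $\mathrm{Opt}_A^{\log}\ge(1-o(1))\varphi(\tau)$. ∎

*Proof of the lower bounds in Theorem 1.* On the event $k_1=k_0=1$,

$$
\tfrac12\|p-u_I\|_2^2=\tfrac14\tanh^2(\sigma/2).
$$

First take $\zeta=2z$ and $N_1=N_0=1$. The target has prior at least $\frac12e^{-\zeta_0^-}$, and the decoy has prior at least $\frac12e^{-\zeta_0^+}$. So the event has probability at least $\frac12(e^{-2(1-\delta)}+e^{-2})$. For every $K$, this gives

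$$
\mathrm{Opt}_A^{\rm sq}\ge\frac{(1+e^{2\delta})\tanh^2\delta}{8e^2}\ge\frac{\sinh^2\delta}{4e^2}\ge\frac{\delta^2}{30}.\tag{6}
$$

This proves the square loss bounds for $K\le3$.

For $K\ge4$, take $\zeta=\ln(K/2)\,z$, so that $\sigma\ge\tau/2$. Set $N_1=\lfloor e^P\rfloor$ and $N_0=\lfloor e^M\rfloor$, both at most $K/2$. If $0<r\le1$ and $N=\lfloor1/r\rfloor$, then $(1-r)^{N-1}\ge1/e$ and $Nr\ge1/2$. Thus $\omega$ is the only survivor of its kind with probability at least $1/e$. Independently, exactly one outcome of the other kind survives with probability at least $1/(2e)$. Hence

$$
\mathrm{Opt}_A^{\rm sq}\ge\frac{\tanh^2(\tau/4)}{8e^2}\ge c\min\{1,\tau^2\}.
$$

For log loss, Theorem 2(a) and (3) give the bound for all $K$ above a universal constant $K_0$. For $K\le K_0$, it follows from (1) and (6). ∎

*Proof of the lower bound in Theorem 2(c).* Fix $0<\varepsilon<1$. Take $\zeta=\ln(\varepsilon K/4)\,z$, $N_1=\lceil\varepsilon e^P\rceil$ and $N_0=\lceil e^M/\varepsilon\rceil$. These are admissible for large $K$, and $\sigma\to\infty$.

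The odds that $\omega$ is a decoy are at most $2e^{-\sigma}/\varepsilon^2\to0$. Given that $\omega$ is a target, $\mathbb E(k_1-1)\le\varepsilon$ and $\mathbb Ek_0\le1+1/\varepsilon$. Hence $\mathbb E\|p\|_2^2=\mathbb Ep(\omega)\ge1-\varepsilon-o(1)$. Since $\|p-u_I\|_2^2=\|p\|_2^2-1/|I|$, Lemma 5 gives $\mathrm{Opt}_A^{\rm sq}\ge\frac12-\varepsilon-o(1)$. Let $\varepsilon\to0$. ∎

### 5.3 The Second Term

Nature gains when the true state is a target hidden among many decoys. It therefore limits the total prior of the decoys to about $1/\tau$. The offset $b$ in Lemma 4 prices this restriction.

**Lemma 6 (Second-Order Lower Bound).** *If $K>4$ and $\tau\ge1$, then*

$$
\mathrm{Opt}_A^{\log}\ge V-4,\qquad\text{where}\quad V=\min_{(d,w)\text{ feasible}}\{d\ln(K/4)-w_0\ln\tau\}.
$$

*Proof.* We have $V\le\tau$, and we may assume $V>4$. Apply Lemma 4 with $T=\ln(K/4)$ and $b=\ln\tau$. It gives a kernel vector $\zeta$ with $\sigma=V+b$, $P\le T$ and $V+M=P+\zeta_0-b\le T$.

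Set $N_1=\lceil e^P\rceil$ and $N_0=\lceil e^{V+M}\rceil$, both at most $K/2$. The probability that $\omega$ is a decoy is at most $2e^{-b}=2/\tau$. Lemma 5 and Jensen's inequality give $\mathbb E\ln|I|\ge V$.

The posterior is uniform within each kind of survivor. So its entropy satisfies

$$
\begin{aligned}
\mathbb E\,\mathrm{Ent}(p)&\le\ln2+\mathbb E[\ln k_1;\ \omega\text{ is a target}]+\mathbb E[\ln k_0;\ \omega\text{ is a decoy}]\\
&\le\ln2+\ln2+\frac2\tau\ln(1+e^V)<4 .
\end{aligned}
$$

The second line uses $\mathbb E[k_1\mid\text{target}]\le2$ and $\mathbb E[k_0\mid\text{decoy}]\le1+e^V$. Finally, $\mathrm{KL}(p\|u_I)=\ln|I|-\mathrm{Ent}(p)$. ∎

*Proof of the lower bound in Theorem 2(b).* The feasible pairs form a fixed polyhedron that contains no line. So $V$ is attained at one of its finitely many vertices. Since $\ln\tau=o(L)$, for large $K$ a minimizing vertex has $d=\delta$, and hence $w_0=\rho$. Lemma 6 gives $\mathrm{Opt}_A^{\log}\ge\tau-\rho\ln\tau-6$. ∎

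For the panels of Observation 1, every feasible pair has $d\ge\delta$ and $w_0\le\rho$, so no limit is needed. Writing $\ln^+\tau=\ln\max\{1,\tau\}$, we have for every $K$

$$
\mathrm{Opt}_A^{\log}\ge\tau-\rho\ln^+\tau-6.\tag{7}
$$

This is trivial when $K\le4$ or $\tau<1$.

## 6 Robust Aggregators for Unknown Biases

The balanced pool needs the attention matrix. We now remove this requirement, starting with base rate neglect. For $\boldsymbol\lambda\in[0,1]^n$, let $A(\boldsymbol\lambda)$ be the matrix of Observation 1 with all $\beta_i=1$.

On the common support, define

$$
y(v)=\ln\Big(K^{n-1}\prod_ix_i(v)\Big),\qquad
\psi=\ln\sum_ve^{y(v)},\qquad
k(v)=\Big\lfloor\frac{y(v)\,(|y(v)|+\psi^+)}{L}\Big\rfloor .
$$

The *product pool* is $e^{y(v)-\psi}$. Call the outcomes with $k(v)=k$ the $k$-th *band*. The *banded forecast* gives each nonempty band a total probability proportional to $(1+|k|)^{-2}$, and divides it within the band in proportion to $e^{y(v)}$. Let $F$ be the average of the uniform forecast, the product pool and the banded forecast.

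The idea is that, on nearly worst-case structures with $\Lambda>1$, the value $y(\omega)$ is near zero whatever the degrees are. So $F$ favors the bands near zero. Nature can move the true state to a distant band, but the aggregator pays only logarithmically for this, while nature's attainable regret falls linearly.

**Theorem 3 (The Cost of Unknown Biases).**

*(a) For every $n$ there is a constant $C_n$ such that, for all $K$,*

$$
\sup_{\boldsymbol\lambda\in[0,1]^n}\Big\{R^{\log}_{A(\boldsymbol\lambda)}(F)-\mathrm{Opt}^{\log}_{A(\boldsymbol\lambda)}\Big\}\le C_n .
$$

*(b) For all $n$, $K$ and $\boldsymbol\lambda$, the square regret of the product pool is at most a universal constant times $\mathrm{Opt}^{\rm sq}_{A(\boldsymbol\lambda)}$.*

*(c) There is an aggregator $\bar F$, depending only on $n$ and $K$, such that for every fixed $A$ with $n$ rows, as $K\to\infty$,*

$$
R_A^{\log}(\bar F)\le\delta\ln K+n\ln\ln K+O_A(1).
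$$

The main work is in the next lemma, which is proved in Appendix B.

**Lemma 7 (Regret of the Banded Aggregator).** *If $\Lambda>1$, $\delta^2L\ge1$ and $L\ge64n^2$, then $R^{\log}_{A(\boldsymbol\lambda)}(F)\le\tau-\ln\tau+O_n(1)$.*

*Proof of Theorem 3.* We first bound the product pool. If $0<\Lambda\le1$, it is the balanced pool. If $1<\Lambda\le2$, it is the Bayesian posterior for the incorrect prior $\mu_\Lambda\propto\mu^\Lambda$. By the chain rule for relative entropy, its expected log regret is at most

$$
\mathrm{KL}(\mu\|\mu_\Lambda)=\ln\mathbb Ee^{-d(X-\mathbb EX)},\qquad d=\Lambda-1,\quad X=-\ln\mu(\omega).\tag{8}
$$

This $X$ satisfies (4), and $dL=\Lambda\tau$.

(a) By (7), it suffices to bound the regret of $F$ by $\tau-\rho\ln^+\tau+O_n(1)$. The log loss of $F$ exceeds that of each component by at most $\ln3$. The uniform component therefore handles $\Lambda=0$ and $L<64n^2$. For $0<\Lambda\le1$, we have $\rho=1-\delta$. The product pool is exact if $\Lambda=1$, and otherwise Lemmas 1 and 2 give the bound.

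Next suppose $\Lambda>1$, $L\ge64n^2$ and $\delta^2L<1$. Then $d=\Lambda-1=\Lambda\delta\le1$. Moreover,

$$
dL=\tau+\Lambda\delta^2L\in[\tau,\tau+n],\qquad d\ln(dL)\le d^2L\le n^2 .
$$

So (8) and Lemma 2(i),(iii) bound the regret by $\tau-\ln^+\tau+O_n(1)$. Lemma 7 covers the remaining case.

(b) If $0<\Lambda\le1$, apply Theorem 1. If $1<\Lambda\le2$, then (8), Lemma 2(i) and (1) bound the square regret by $\min\{1,26\tau^2\}$, and Theorem 1 applies again. Otherwise $\delta\ge1/2$, so the optimal square regret is at least $1/120$ by (6). No aggregator has square regret above $1$.

(c) Let $\bar F$ be the average of the uniform forecast and $\int f_\alpha\,\Pi(d\alpha)$, where $\Pi$ is the standard Gaussian measure on $\mathbb R^n$. The uniform component handles $\delta=1$.

Otherwise, let $(\delta,\alpha^*A)$ be feasible, and let $m$ be the largest column sum of $A$. Let $Q$ be the cube with center $(1-1/L)\alpha^*$ and half-width $1/(mL)$. For large $K$, we have $\delta+2/L<1$, and $(\delta+2/L,\alpha A)$ is feasible for every $\alpha\in Q$. By Lemmas 1 and 2(i), each of these pools has regret at most $\tau+2$. Jensen's inequality gives $R_A^{\log}(\bar F)\le\tau+2+\ln(2/\Pi(Q))$. Finally, $\Pi(Q)\ge c_AL^{-n}$ for a constant $c_A>0$. ∎

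## 7 Conclusion

Base rate neglect, signal neglect and shared evidence affect robust aggregation through one quantity: how evenly a weighted product of the reports can count the underlying evidence. This quantity determines the optimal regret up to universal factors. Under log loss with many outcomes, it determines the leading term exactly.

Some questions remain. For a fixed number of outcomes, our bounds match only up to constant factors. We do not know whether the $\ln\ln K$ cost in Theorem 3(c) is necessary. Biases that are not log-linear lie outside our model.

## References

- Arieli, I., Babichenko, Y., and Smorodinsky, R. (2018). Robust forecast aggregation. *PNAS* 115(52).
- Babichenko, Y., and Garber, D. (2021). Learning optimal forecast aggregation in partial evidence environments. *Mathematics of Operations Research* 46(2).
- Benjamin, D. J. (2019). Errors in probabilistic reasoning and judgment biases. *Handbook of Behavioral Economics*, vol. 2.
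- Chen, Z., Peng, C., and Tang, W. (2026). Prior-agnostic robust forecast aggregation. arXiv:2604.24517.
- Dong, J., Durfee, D., and Rogers, R. (2020). Optimal differential privacy composition for exponential mechanisms. *ICML*.
- Elias, P. (1975). Universal codeword sets and representations of the integers. *IEEE Transactions on Information Theory* 21(2).
- Genest, C., and Zidek, J. V. (1986). Combining probability distributions: A critique and an annotated bibliography. *Statistical Science* 1(1).
- Grether, D. M. (1980). Bayes rule as a descriptive model: The representativeness heuristic. *Quarterly Journal of Economics* 95(3).
- Guo, Y., Hartline, J. D., Huang, Z., Kong, Y., Shah, A., and Yu, F.-Y. (2025). Algorithmic robust forecast aggregation. *EC*.
- Huang, Z., Xia, Y., and Kong, Y. (2026). Decision aggregation under quantal response. arXiv:2603.13807.
- Kong, Y., Wang, S., and Wang, Y. (2024). The surprising benefits of base rate neglect in robust aggregation. arXiv:2406.13490.
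- Levy, G., and Razin, R. (2022). Combining forecasts in the presence of ambiguity over correlation structures. *Journal of Economic Theory* 199.
- Madiman, M., and Tetali, P. (2010). Information inequalities for joint distributions, with interpretations and applications. *IEEE Transactions on Information Theory* 56(6).
- Neyman, E., and Roughgarden, T. (2022). Are you smarter than a random expert? The robust aggregation of substitutable signals. *EC*.
- Specht, W. (1960). Zur Theorie der elementaren Mittel. *Mathematische Zeitschrift* 74.

## Appendix A: Proofs for Section 4

### Proof of Lemma 2

Jensen's inequality gives $\mathbb EX\le L$ and $\mathbb Ee^{-dX}\le1$. Hence $\Psi\le t$.

Next, let $Y$ be any random variable with $\mathbb Ee^Y\,\mathbb Ee^{-Y}\le m$. We claim that

$$
\ln\mathbb Ee^{-r(Y-\mathbb EY)}\le(m-1)r^2\qquad(0\le r\le1).\tag{9}
$$

We may center $Y$. Both $\mathbb Ee^{Y}$ and $\mathbb Ee^{-Y}$ are then at least $1$, so their sum is at most $m+1$. Comparing power series gives

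$$
e^{-ry}-1+ry\le r^2(e^{|y|}-1-|y|)\le r^2(e^y+e^{-y}-2).
$$

Taking expectations proves (9). In particular, $\Psi\le(K-1)d^2$.

For (ii), let $\bar X$ be $X$ clipped to $[0,L]$, and let $Y=X-\bar X$. Since $e^Y\le1+e^{X-L}$ and $e^{-Y}\le1+e^{-X}$, inequality (9) applies with $m=4$. For any $U\in[0,1]$ and $r>0$, convexity gives

$$
\ln\mathbb Ee^{r(U-\mathbb EU)}\le\varphi_r(\mathbb EU)\le\varphi(r).
$$

Apply this with $U=1-\bar X/L$. Hölder's inequality yields

$$
\begin{aligned}
\Psi&\le(1-\eta)\ln\mathbb Ee^{-\frac d{1-\eta}(\bar X-\mathbb E\bar X)}+\eta\ln\mathbb Ee^{-\frac d\eta(Y-\mathbb EY)}\\
&\le(1-\eta)\,\varphi\Big(\frac t{1-\eta}\Big)+\frac{3d^2}\eta .
\end{aligned}
$$

If $d\le1/2$, taking $\eta=1/2$ gives $\Psi\le t^2/4+6t^2/(\ln2)^2\le13t^2$. If $d>1/2$, then $t>(\ln2)/2$, so $\Psi\le t\le13t^2$. This completes (i).

For (iii), put $\Delta=L-\mathbb EX\ge0$. Claim 1, applied to $L-X$, gives

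$$
\Pr[X\le L/2]\le2(\Delta+1)/L\le2(1+d\Delta)/t .
$$

Splitting on this event and using Hölder's inequality with $\mathbb Ee^{-X}\le1$, we get

$$
\mathbb Ee^{-dX}\le e^{-t/2}+\Pr[X\le L/2]^{1-d}\le3(1+d\Delta)\,t^{-(1-d)}.
$$

Therefore $\Psi\le t-d\Delta+\ln(1+d\Delta)-(1-d)\ln t+\ln3$, which implies (iii). ∎

### Proof of Lemma 3

Choose a feasible pair $(\delta,\alpha A)$ with $(\alpha A)_0=\rho$. Use $B$, $q$, $X$ and $g$ from the proof of Lemma 1, with $d=\delta$. Put

$$
\kappa=1-\delta,\qquad\eta=\kappa/3,\qquad\pi=\Pr[0\in B],\qquad\Delta=L-\mathbb EX,\qquad\gamma=\frac{\Delta+1}{\eta L}.
$$

Thus $g=p^\kappa q^\delta$, $g(\Omega)\le1$ and $\rho=\kappa+\delta\pi$.

Let $G$ consist of the $\lfloor K^{1-\eta}\rfloor$ most likely outcomes under $f_\alpha$, with ties broken by index. The aggregator outputs the average of $f_\alpha$ and $f_\alpha$ conditioned on $G$. It gives $\omega$ probability at least $g(\omega)/(2W)$, where $W=g(G)+\mathbf 1[\omega\notin G]$. Its expected regret is therefore at most

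$$
\ln2+\delta(L-\Delta)+\ln\mathbb EW.\tag{10}
$$

*Step 1: the probability that $\omega\notin G$.* Let $E$ be the set of $v$ in the support of $p$ with $p(v)/q(v)\le K^{1-\eta}$. By Claim 1, $\mathbb Ep(E)=\Pr[\omega\in E]\le\gamma$. Since $\mathbb E[1/q(\omega)]\le K$, Markov's inequality gives $\Pr[q(\omega)<K^{-1-\eta}]\le K^{-\eta}\le\gamma$. Outside these two events,

$$
g(\omega)=q(\omega)e^{\kappa X}>K^{-1-\eta+\kappa(1-\eta)}\ge K^{\eta-1}.
$$

Then fewer than $K^{1-\eta}$ outcomes have $g(v)\ge g(\omega)$, so $\omega\in G$. Hence $\Pr[\omega\notin G]\le2\gamma$.

*Step 2: the mass $q(G)$.* We show that $\mathbb Eq(G)\le2\gamma^\pi$. This is trivial if $\pi=0$, so assume $\pi>0$.

Let $c_B=L+\mathbb E\ln q_B(\omega)$. By (5), each $c_B$ is nonnegative. Also $\mathbb E_Bc_B=\Delta+\mathbb E\ln p(\omega)\le\Delta$. If $0\in B$, then $q_B$ is a true posterior, so $c_B=\mathbb E[L-\mathrm{Ent}(q_B)]$. Splitting the entropy according to membership in $G$ gives, for every signal profile,

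$$
L-\mathrm{Ent}(q_B)\ge\eta L\,q_B(G)-\ln2 .
$$

Hence $\bar q=\mathbb E_B[q_B\mid0\in B]$ satisfies

$$
\mathbb E\bar q(G)\le\frac{\Delta/\pi+\ln2}{\eta L}\le\frac\gamma\pi .
$$

The AM–GM and Hölder inequalities give $q(G)\le\bar q(G)^\pi$. Thus $\mathbb Eq(G)\le(\gamma/\pi)^\pi\le2\gamma^\pi$.

*Step 3: combining the bounds.* Off $E$, we have $g\le K^{-\delta(1-\eta)}p$. By Hölder's inequality, $g(G\cap E)\le p(E)^\kappa q(G)^\delta$. Another application of Hölder's inequality, with Steps 1 and 2, gives

$$
\mathbb EW\le K^{-\delta(1-\eta)}+2\gamma^{\rho}+2\gamma\le C_\delta'(1+\Delta)L^{-\rho}.
$$

Substitute this in (10). The function $\ln(1+\Delta)-\delta\Delta$ is bounded above on $\Delta\ge0$, which proves the lemma. ∎

## Appendix B: Proof of Lemma 7

Fix an information structure. Below, $C$ denotes constants that depend only on $n$. The hypotheses give $n\ge2$, $\kappa:=1-\delta=1/\Lambda\ge1/n$, and $1/\tau\le\delta$. Put $\eta=1/(4n)$ and $\varepsilon=\eta/(4n)$. Define

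$$
h=-\ln p(\omega),\qquad c=\ln(K\mu(\omega)),\qquad
\xi=\ln\frac{\Pr[s_1,\dots,s_n]}{\prod_i\Pr[s_i]},\qquad D=\delta\,\mathbb E[h+c+\xi].
$$

Claim 1 applies to each of $h$, $c$ and $\xi$. The number $D\ge0$ measures how far the structure is from a worst case. We show that locating the band of $\omega$ costs $O(1+\ln(1+D))$, while the rest of the regret falls by $\varepsilon D$.

Let $p_i$ be the Bayesian posterior given $s_i$ alone. Conditional independence gives

$$
\prod_ip_i(v)=e^\xi\mu(v)^{n-1}p(v),\qquad\text{and hence}\qquad\xi\le h+(n-1)(L-c).\tag{11}
$$

**Step 1: the cost of locating the band.** Let $\nu_i=K^{\lambda_i-1}\mu^{\lambda_i}$. Its total mass is at most $1$, because $\lambda_i\in[0,1]$. Put

$$
\chi_i=\ln\frac{\Pr[s_i]}{\sum_v\nu_i(v)\ell_i(v)} .
$$

Then $\mathbb Ee^{-\chi_i}\le1$, and the log-sum inequality gives $\mathbb E\chi_i\le(1-\lambda_i)\mathbb Ec$.

The common support is the support of $p$. On it, $x_i=p_i(K\mu)^{\lambda_i-1}e^{\chi_i}$. By (11),

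$$
e^{y(v)}=p(v)\,(K\mu(v))^{\Lambda-1}\exp\Big(\xi+\sum_i\chi_i\Big).\tag{12}
$$

In particular, $y(\omega)=-h+(\Lambda-1)c+\xi+\sum_i\chi_i$. Claim 1 then gives $\delta\,\mathbb E|y(\omega)|\le C(1+D)$.

Since $\mu\le1$ and $(\Lambda-1)L=\Lambda\tau$, equation (12) also gives $\psi\le y(\omega)+h+n|c|+n\tau$. Using $1/\tau\le\delta$, we obtain $\mathbb E\psi^+/\tau\le C(1+D)$ and

$$
1+|k(\omega)|\le2+\delta|y(\omega)|\Big(\delta|y(\omega)|+\frac{\psi^+}\tau\Big)\le2\Big(1+\delta|y(\omega)|+\frac{\psi^+}\tau\Big)^2 .
$$

By Jensen's inequality,

$$
\mathbb E\ln(1+|k(\omega)|)\le2\ln(1+D)+C.\tag{13}
$$

**Step 2: outcomes with large prior.** Let $g=p^\kappa\mu^\delta$. Then $g(\Omega)\le1$, and $g\propto e^{\kappa y}$ by (12). Put $\vartheta=\delta/(n-1)\le1/n$. By (11) and the AM–GM inequality, on the support of $p$,

$$
g=e^{-\vartheta\xi}\,p^{1-n\vartheta}\prod_ip_i^\vartheta\le e^{-\vartheta\xi}\,\bar p,\qquad\text{where}\quad\bar p=(1-n\vartheta)p+\vartheta\sum_ip_i.\tag{14}
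$$

Let $H=\{v:\mu(v)\ge K^{\eta-1}\}$ and $W=e^{-\eta\tau/4}+\bar p(H)$. Posteriors average to the prior, so $\mathbb E\bar p(H)=\mu(H)=\Pr[c\ge\eta L]$. By Claim 1,

$$
\mathbb EW\le\frac4{\eta\tau}+\frac{\mathbb Ec+1}{\eta L}\le\frac{5+D}{\eta\tau}.\tag{15}
$$

**Step 3: a pointwise bound.** Let $r=\ln(p(\omega)/F(\omega))$ and $U=\varepsilon\delta(h+c+\xi)$. We claim that

$$
r+U\le\tau+\ln W+2\ln(1+|k(\omega)|)+3c^-+\xi^-+C.\tag{16}
$$

By (11), $h+c+\xi\le2h+nL+nc^-$. Hence

$$
U\le\delta h/2+\eta\tau/4+c^-.\tag{17}
$$

*Case 1: $|y(\omega)|+\psi^+<\tau/2$.* The product pool gives $\omega$ probability at least $e^{-\tau/2}$. So $r\le\ln3-h+\tau/2$. Together with (17) and $\ln W\ge-\eta\tau/4$, this proves (16).

In the remaining cases, $|y(\omega)|+\psi^+\ge\tau/2$. Let $\Gamma$ be the band of $\omega$. The values of $y$ on a band are all nonnegative or all negative. So, for $v\in\Gamma$, the definition of the bands gives

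$$
|y(v)-y(\omega)|\,\big(|y(v)|+|y(\omega)|+\psi^+\big)<L .
$$

Thus $|y(v)-y(\omega)|<2/\delta$, and $e^{y(v)-y(\omega)}\le e^2g(v)/g(\omega)$. Since $\sum_{k\in\mathbb Z}(1+|k|)^{-2}<3$,

$$
F(\omega)\ge\frac{g(\omega)}{9e^2\,(1+|k(\omega)|)^2\,g(\Gamma)} .
$$

It follows that

$$
r\le\tau-\delta(h+c)+\ln g(\Gamma)+2\ln(1+|k(\omega)|)+C.\tag{18}
$$

*Case 2: $h+|c|\ge\eta L$.* By (17),

$$
U-\delta(h+c)\le-\frac\delta2(h+|c|)+\frac{\eta\tau}4+3c^-\le-\frac{\eta\tau}4+3c^- .
$$

Since $g(\Gamma)\le1$, inequality (18) gives (16).

*Case 3: $h+|c|<\eta L$.* Now $g(\omega)=K^{-\delta}e^{-\kappa h+\delta c}\ge K^{-\delta-\eta}$. Also $2/\delta\le2\sqrt L\le\eta L$. So every $v\in\Gamma$ has $g(v)\ge K^{-\delta-2\eta}$, and

$$
|\Gamma|\le K^{\delta+2\eta}\le K^{1-2\eta}.
$$

Hence $\mu(\Gamma\setminus H)\le K^{-\eta}$, and Hölder's inequality gives $g(\Gamma\setminus H)\le e^{-\eta\tau}$.

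By (11), $\xi\le nL$ in this case, so $e^{\varepsilon\delta\xi}\le e^{\eta\tau/4}$. On $H$ we use (14) and $0\le\vartheta-\varepsilon\delta\le1$. Together these give

$$
e^{\varepsilon\delta\xi}g(\Gamma)\le e^{-3\eta\tau/4}+e^{\xi^-}\bar p(H)\le e^{\xi^-}W .
$$

Finally, $-(1-\varepsilon)\delta(h+c)\le c^-$. Adding $U$ to (18) proves (16).

**Step 4: taking expectations.** We have $\mathbb EU=\varepsilon D$. Combining (16) with (13), (15), Claim 1 and Jensen's inequality yields

$$
\mathbb Er\le\tau-\ln\tau-\varepsilon D+5\ln(1+D)+C .
$$

For $D\ge0$, the expression $5\ln(1+D)-\varepsilon D$ is bounded above by a constant depending only on $n$. Since $\mathbb Er=\mathbb E\,\mathrm{KL}(p\|F)$, the lemma follows. ∎
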